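# A Cut Formula for Approximate Range Counting over Multi-Hop IoT Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—A data broker in the Internet of Things (IoT) collects one summary from $k$ devices and later answers range counting queries from it. This paper identifies a quantity $\sigma$, determined by the cuts of the network, the link budgets $b_e$ and the device loads, that governs the achievable error. On every network, any interactive protocol that sends $b_e$ bits in expectation over each link $e$ has error $\Omega(\sigma)-O(\sqrt k)$, for any fixed confidence above $1/2$ and a large enough value domain. On every tree, one pass with $b_e$ words per link achieves error $O(\sigma)$. On every graph, $b_e$ words in expectation achieve error $\sigma$ up to a polylogarithmic factor. The lower bound shows that errors from different bandwidth scales must accumulate, which no single partition of the network can certify. It yields a closed form for the total communication of every routing tree, tight up to the word length and one word per link when the allowed error is at least $\sqrt k$ and the domain is large enough. On a planar grid, error $\alpha$ times the data size costs $O(k+\sqrt k\log^{3/2}k/\alpha)$ words, where the earlier tree bound gives $O(k^{3/4}/\alpha)$.**

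***Index Terms*—Range counting, In-network aggregation, Communication complexity, Differential privacy**

## I. Introduction

IoT platforms hold far more readings than their radios can deliver. A data broker therefore collects a small summary once and uses it for many *range counting* queries, such as the number of pollution readings between two levels. Cai and He [1] built a market for these answers on a summary of $O(\sqrt k/\alpha)$ samples, where $\alpha$ is the error as a fraction of all $n$ readings. They work in the flat model, where every device is one hop from the broker, and regard trees as an easy extension. In the flat model this cost is optimal up to the word length when $k\le 1/\alpha^2$ [2].

Deployed networks are multi-hop, their links differ in bandwidth, and their devices differ in load. The best total communication bound that we know of is $O(\sqrt{kh}/\alpha)$ words for a routing tree of height $h$ [3], which sees only two parameters of the network. This paper asks for the best accuracy of *each individual network*. The question brings two challenges.

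The first challenge is to compress on the way. A relay cannot forward everything it receives, and every recompression adds error. The protocol must keep this error small under an arbitrary pattern of bottlenecks.

The second challenge is to decide whether the accumulation is inherent. A cut argument examines one partition of the network, whereas a reading crosses bottlenecks of many sizes. Inputs that are hard for one size can be easy for another, and an interactive protocol might correct at one scale the error made at another.

Both challenges lead to the same quantity. Let $n(C)$ be the number of readings in a set $C$ of devices, and let $b(\partial C)$ be the total budget of the links leaving $C$. Define

$$\sigma^2=\sum_{j\ge0}4^{-j}\max_{\mathcal C}\sum_{C\in\mathcal C}n(C)^2,\tag{1}$$

where the $j$th maximum is over families $\mathcal C$ of disjoint sets with $b(\partial C)\le 2^j$. The main results are as follows. Confidence is a fixed constant above $1/2$, and ranges are revealed after the collection.

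- On every network, every protocol that respects the budgets in bits has error $\Omega(\sigma)-O(\sqrt k)$, provided the domain size $U$ is at least a constant times the broker's total budget (Theorem 4.1). Interaction and shared randomness are allowed.
- On every tree, a one-pass protocol that respects the budgets in words has error $O(\sigma)$ (Theorem 3.2). On every graph, error $O(\sigma\log k\log^{3/2}U)$ is achieved with the budgets respected in expectation (Theorem 3.4).
- Each tree has an explicit parameter $\Gamma$ such that $O(k+\Gamma/\alpha)$ words suffice in total. If $\alpha n\ge\sqrt k$ and $U$ is large enough, $\Omega(\Gamma/\alpha)-O(k)$ bits are necessary (Theorem 5.1).
- On a tree, a single answer can be made $\epsilon$-differentially private at constant-factor cost if $n\ge1/(\epsilon\alpha^2)$ and each nonempty device has $\Omega(1/\epsilon)$ readings (Theorem 5.2).

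As is customary for this problem, upper bounds count words and lower bounds count bits. We do not close that gap.

Section II gives the model. Section III presents the protocols, and Section IV proves the lower bound. Section V treats total cost and privacy. Section VI reviews earlier work, and Section VII concludes.

## II. Problem Formulation

### A. System Model

The network is a connected undirected graph $G=(V,E)$ consisting of a broker $\rho$ and $k\ge2$ devices. Device $v$ holds $n_v$ readings from $[U]=\{1,\dots,U\}$, where $U\ge2$ is a power of two. The loads $n_v$ are public, and $n=\sum_v n_v\ge1$. Let $\gamma(l,u)$ be the number of readings in $[l,u]$. Logarithms are to base two.

A protocol runs for finitely many synchronous rounds. Nodes may use private and shared randomness and may send messages in both directions. The *record* of a link lists all its messages together with their rounds. The *traffic* of the link is the length of its record under a prefix-free code fixed by the protocol, so information conveyed by timing is also paid for. After the protocol ends, the broker receives a range and answers without contacting the devices.

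*Definition 2.1:* **Accuracy.** A protocol is $(\alpha,\delta)$-accurate if, for every dataset with the given loads and every range, its answer satisfies $\Pr[|\hat\gamma(l,u)-\gamma(l,u)|\le\alpha n]\ge\delta$.

*Definition 2.2:* **Budgets.** Each link has an integer budget $b_e\ge1$. A protocol respects the budgets *in bits* if, on every dataset, the expected traffic of each link $e$ is at most $b_e$. It respects them *in words* if this traffic is at most $b_e$ words of $O(\log(knU))$ bits.

For any quantity $t$ defined on links, $t(\partial C)$ denotes its sum over the links with exactly one end in $C$. Sets of devices never contain $\rho$.

### B. Differential Privacy

Two datasets are neighbors if they have the same loads and differ in one reading. A released value is $\epsilon$-differentially private [4] if the probability of each event changes by a factor of at most $e^\epsilon$ between neighbors. The variable $\mathrm{Lap}(s)$ has density $e^{-|y|/s}/(2s)$.

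### C. Problem Definition

**Input:** A network, its loads and budgets, and a confidence $\delta\in(1/2,1)$.

**Output:** The least error $\alpha n$ of an $(\alpha,\delta)$-accurate protocol that respects the budgets.

*Example 2.1:* With equal loads and equal budgets $b$, formula (1) gives $\sigma=\Theta(n/(b\sqrt k))$ for a star and $\sigma=\Theta(n/b)$ for a path ending at the broker.

Now take a complete binary tree rooted at $\rho$, with the data spread equally over its $2^J$ leaves. Give the link above a node of height $i$ the budget $\lceil B2^{i/2}\rceil$, where $B$ is a power of two. Each even height contributes $n^2/(B^22^J)$ to (1), so $\sigma^2\ge Jn^2/(2B^22^J)$.

Any set $C$ is covered by the subtrees below its boundary links, so $b(\partial C)^2\ge B^22^Jn(C)/n$. Hence every single disjoint family has $\sum_C(n(C)/b(\partial C))^2\le n^2/(B^22^J)$. One partition therefore misses the true error by a factor $\Omega(\sqrt{\log k})$.

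## III. Collecting a Range Summary

This section gives the upper bounds. Section III-A handles trees, and Section III-B handles arbitrary graphs.

### A. Routing Trees

Let $G$ be a tree rooted at $\rho$. Write $T_v$ for the subtree of device $v$, and $b_v$ for the budget of the link to its parent. Let $\mathcal T_j$ be the family of maximal subtrees $T_v$ with $b_v\le2^j$. They are disjoint, so

$$\sigma_T^2:=\sum_{j\ge0}4^{-j}\sum_{C\in\mathcal T_j}n(C)^2\le\sigma^2 .$$

A *summary* is a multiset of entries $(x,w)$ with value $x$ and positive integer weight $w$. It estimates a range by the total weight of the entries in that range.

*Merging* $(x,w)$ and $(x',w')$ replaces them by $(x,w+w')$ with probability $w/(w+w')$, and by $(x',w+w')$ otherwise. If a range contains exactly one of the two values, its estimate changes by a mean-zero amount of variance $ww'$. Otherwise its estimate does not change.

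**The Compaction Protocol.** Device $v$ takes the union of its children's summaries and adds its own readings with weight one. Let $N=n(T_v)$ be the total weight, let $b=b_v$, and let $R=16\sqrt{N/b^3}$. *Class $i$* consists of the entries with weight in $[2^i,2^{i+1})$. While more than $b$ entries remain, the device performs one of two steps.

1) If the second smallest weight is at most $R^2$, it merges the two lightest entries.
2) Otherwise it chooses a class $i$ with $2^i\le2N/b$ and more than $\max\{1,2^{i/2}/R\}$ entries. It sorts this class by value and independently merges the first entry with the second, the third with the fourth, and so on.

The device then sends its summary to its parent. The broker keeps the union of what it receives. No device needs to know anything beyond its neighbors and its own budget.

*Lemma 3.1:* The class required in step 2 exists. Every entry created by a merge at $v$ has weight at most $8N/b$.

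*Proof.* Suppose that step 2 applies and no class qualifies. Every entry except the lightest has weight above $R^2$. A class $i$ containing such an entry therefore has $1<\sqrt2\cdot2^{i/2}/R$. If also $2^i\le2N/b$, the class has at most $\sqrt2\cdot2^{i/2}/R$ entries. These classes together hold at most

$$\frac{\sqrt2\,\sqrt{2N/b}}{(1-2^{-1/2})R}<\frac b2$$

entries. Fewer than $b/2$ entries have weight above $2N/b$. Counting the lightest entry as well, there are fewer than $b+1$ entries, a contradiction.

In step 1, at least $b$ entries are as heavy as the second lightest, so the new weight is at most $2N/b$. In step 2, new weights are below $2^{i+2}\le8N/b$. □

*Theorem 3.2:* On every tree, the protocol sends at most $b_e$ entries over each link $e$. Each range estimate is unbiased and has variance at most $9000\sigma_T^2$. For every $\delta\in(0,1)$, its error is $O(\sigma_T\ln\frac2{1-\delta})$ with probability at least $\delta$.

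*Proof.* Fix a range and order all steps from the leaves to the root. The total weight in the range, taken over all entries in the network, is a martingale that starts at the true count.

In step 2, the entries inside the range are consecutive in sorted order, so the range splits at most two pairs. Hence the conditional variance of step 2 is at most $8\cdot4^i$. That of step 1 is at most $ww'$, the product of the two weights.

Fix $j$ and $C\in\mathcal T_j$. Call a step *charged* to $(j,C)$ if it occurs at a device $v\in C$ with $2^{j-1}<b_v\le2^j$. Every step is charged to exactly one pair. Put

$$H=16\,n(C)/2^j,\qquad \Phi=\sum_{(x,w)\text{ in }C}w\sqrt{\min\{w,H\}} .$$

No merge inside $C$ decreases $\Phi$, and $0\le\Phi\le n(C)\sqrt H$.

By Lemma 3.1, a charged step creates weights at most $H$. Each of its merges, with weights $w\le w'$, therefore increases $\Phi$ by

$$(w+w')^{3/2}-w^{3/2}-w'^{3/2}\ge\tfrac32w\sqrt{w'}-w^{3/2}\ge\tfrac12w\sqrt{w'} .$$

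In step 1 we have $\sqrt{w'}\le R$, so the variance is at most $2R\,\Delta\Phi$. Step 2 merges more than $2^{i/2}/(3R)$ pairs. Thus $\Delta\Phi\ge4^i/(6R)$, and the variance is at most $48R\,\Delta\Phi$.

Charged steps have $R\le46\sqrt{n(C)/8^j}$. In every execution, their conditional variances sum to at most

$$48\cdot46\sqrt{n(C)/8^j}\cdot n(C)\sqrt H\le9000\,n(C)^2/4^j .$$

Summing over $(j,C)$ proves the variance bound. A step changes the estimate by at most $2H\le32\sigma_T$, so Freedman's inequality [5] gives

$$\Pr[|\hat\gamma-\gamma|\ge y]\le2\exp\Big(-\frac{y^2}{18000\sigma_T^2+22\sigma_Ty}\Big).\tag{2}$$

The last claim follows. □

### B. General Networks

A single spanning tree may waste most of the bandwidth of a graph. We instead spread the value domain over many virtual trees, using the following result.

*Lemma 3.3 (Räcke [6]; see [7, Ch. 15]):* There is a distribution over trees on the vertex set $V$, with each tree edge assigned a simple path in $G$ between its ends, that has the following property. Root the tree at $\rho$ and put $c_v=b(\partial T_v)$, with the boundary taken in $G$. Then, for every link $e$, the expected sum of $c_v$ over the devices $v$ whose parent edge is routed through $e$ is $O(\log k)\,b_e$.

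Call each dyadic interval of $[U]$ a *key*. A reading belongs to $L=1+\log U$ keys, and every range is a disjoint union of at most $2L$ keys.

**The Multi-Tree Protocol.** Each key independently draws a tree from Lemma 3.3, using shared randomness. Let $a=\Theta(L\log k)$. In the chosen tree, put $r_v=a\,n(T_v)/c_v$. Let $g_v$ be the least number in $\{1,2,4,\dots\}$ that is at least $r_u$ for every $u\in T_v$.

Device $v$ adds its own count for the key to the counters received from its children, obtaining $z$. If $0<z<g_v$, it replaces $z$ by $g_v$ with probability $z/g_v$, and by zero otherwise. A nonzero counter is forwarded along the path to the parent. The broker adds up the counters of the keys that make up the range.

*Theorem 3.4:* On every network, this protocol respects the budgets in words. Each range estimate is unbiased and has standard deviation $O(\sigma\log k\log^{3/2}U)$.

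*Proof.* Process the devices of each tree in a fixed leaf-to-root order, allowing $k$ rounds for each. A packet holds a round number, a key and a counter, so it fits in one word.

Rounding preserves expectations. Device $v$ therefore forwards a key with probability at most the count of that key in $T_v$ divided by $g_v$. All keys use the same tree distribution, and their counts in $T_v$ sum to $L\,n(T_v)$. By Lemma 3.3, the expected number of packets on $e$ is $O(L\log k/a)\,b_e$. This is at most $b_e$ for a suitable constant in $a$.

For the variance, fix a key and its tree. No rounding happens at threshold one. A rounding at threshold $g\ge2$ has conditional variance $z(g-z)$, which is at most $g^2$ times its probability of rounding up.

Thresholds never decrease toward the root. Once a device rounds up to $g$, none of its ancestors with threshold $g$ rounds again. The devices that round up to $g$ therefore have disjoint subtrees. Each such subtree contains a member of $\mathcal M_g$, the set of devices with threshold $g$ and no proper descendant with threshold $g$. Hence the variance is at most $\sum_{g\ge2} g^2|\mathcal M_g|$.

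Members $u$ of $\mathcal M_g$ have disjoint subtrees and satisfy $g<2r_u$. Fix $j$ and a maximal subtree $C$ with $b(\partial C)\le2^j$. A member $u\in C$ with $2^{j-1}<c_u\le2^j$ has $g<4a\,n(T_u)/2^j$. For a given $g$, such members contribute at most $g\cdot4a\,n(C)/2^j$, and they exist only if $g<4a\,n(C)/2^j$. Summing over the powers of two $g$ gives at most $32a^2n(C)^2/4^j$.

By (1), each key has variance at most $32a^2\sigma^2$. Keys are independent, so a range has variance at most $64La^2\sigma^2$. □

## IV. Lower Bound

This section proves that $\sigma$ cannot be beaten. The constants $c_1,c_2,c_3$ below are positive and depend only on $\delta\in(1/2,1)$.

*Theorem 4.1:* On every network with $U\ge 2c_3\sum_{e\ni\rho}b_e$, every $(\alpha,\delta)$-accurate protocol that respects the budgets in bits has

$$\alpha n\ge\tfrac12c_1\sigma-c_2\sqrt k .$$

We prove a more flexible statement, which also covers protocols that choose where to spend their bits. A *layering* is a sequence $\mathcal C_0,\dots,\mathcal C_J$, each a family of disjoint sets of devices. Sets at different levels need not be nested, and they are treated as distinct objects. Put

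$$Q_j=\sum_{C\in\mathcal C_j}n(C)^2,\qquad S^2=\sum_{j=0}^J4^{-j}Q_j .$$

An *enlargement* assigns to each $C$ a set of devices $C^+\supseteq C$, such that the sets $C^+$ of one level are disjoint.

*Theorem 4.2:* For every layering with $U\ge c_32^J$, there is a distribution on datasets with the following property. Suppose an $(\alpha,\delta)$-accurate protocol has expected traffic $t_e$ bits on link $e$ under this distribution. If some enlargement satisfies

$$\sum_{j=0}^J\sum_{C\in\mathcal C_j}8^{-j}\,n(C)^2\,t(\partial C^+)\le S^2,\tag{3}$$

then $\alpha n\ge c_1S-c_2\sqrt k$.

*Proof of Theorem 4.1.* Let $J=\lceil\log\sum_{e\ni\rho}b_e\rceil$. Take the maximizing families in (1), with $C^+=C$. Then $t(\partial C)\le2^j$, so (3) holds. For $j\ge J$, the maximum in (1) equals $n^2$. Hence $S^2\ge\frac34\sigma^2$, and Theorem 4.2 applies. □

The rest of the section proves Theorem 4.2. Each level hides random signs at its own resolution of the value domain. The levels are combined by multiplication, so that all of them keep constant strength while counts stay nonnegative. Orthogonality in the value domain then adds their errors.

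### A. A Multi-Scale Input

Discard sets with zero load and assume $S>0$. Let $p=2^{-31}$. Choose $r=r(\delta)$ so that the median of $r$ independent runs of a protocol fails with probability at most $p$. We analyze this repeated protocol, whose traffic is $rt_e$. Let $K$ be the least power of two that is at least $128r$, and put $c_3=8K$.

**Active levels.** Call $j$ *dominant* if $2^{-i}Q_i\le2^{-j}Q_j$ for all $i<j$. If $j'$ is the last dominant level up to $j$, then $4^{-j}Q_j\le2^{j'-j}4^{-j'}Q_{j'}$. The dominant levels thus carry at least half of $S^2$.

Among them, keep the residue class modulo three of largest weight, and call its levels *active*. From now on, all sums and products over levels run over active levels only. Put

$$m_j=K2^j,\qquad s^2=\sum_j\frac{Q_j}{m_j^2}\ge\frac{S^2}{6K^2}.\tag{4}$$

**The data.** Use the domain $[U_0]$, where $U_0=8K2^J$. At level $j$, divide it into $m_j$ equal intervals, called *cells*. For a cell $I$, let $\chi_I$ equal $+1$ on its first and last quarters, $-1$ on its middle half, and $0$ elsewhere.

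Draw an independent uniform sign $\xi_{C,I}$ for each $C\in\mathcal C_j$ and each level-$j$ cell $I$. For a device $v$, define

$$f_v(x)=\prod_{j,\ C\in\mathcal C_j:\ v\in C}\big(1+\xi_{C,I_j(x)}\,\chi_{I_j(x)}(x)\big),$$

where $I_j(x)$ is the level-$j$ cell containing $x$. Write $f_v^{<j}$ for the product over levels below $j$, and $f_v^{\ne j}$ for the product over levels other than $j$. All these functions are nonnegative.

Active levels differ by at least three, so a finer cell lies within one eighth of a coarser cell. This has two consequences.

- **(F1)** The function $f_v^{<j}$ is constant on each level-$j$ cell $I$. Denote its value there by $f_v^{<j}(I)$.
- **(F2)** The function $f_v^{\ne j}$ sums to $f_v^{<j}(I)|I|/8$ on each eighth of $I$. Also, $\sum_xf_v(x)=U_0$.

For (F2), remove the factors one at a time, starting from the finest. Each has average one on its own cell, where all remaining factors are constant.

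Let $F_v(x)=\frac{n_v}{U_0}\sum_{y\le x}f_v(y)$ and $F=\sum_vF_v$. Device $v$ draws an independent uniform $\tau_v\in[0,1)$. It holds the $n_v$ readings whose count in $[1,x]$ is $\lfloor F_v(x)+\tau_v\rfloor$ for every $x$. This defines the input distribution. Given the signs, $\gamma(1,x)-F(x)$ has mean zero and variance at most $k/4$.

For $C\in\mathcal C_j$ and a level-$j$ cell $I$, put

$$W_{C,I}=\sum_{v\in C}n_vf_v^{<j}(I),\qquad\text{so that }\mathbf E\,W_{C,I}=n(C).$$

The next lemma shows that the products do not become too uneven. Write $\|Y\|_4=(\mathbf EY^4)^{1/4}$.

*Lemma 4.3:* For every level-$j$ cell $I$, we have $\sum_{C\in\mathcal C_j}\|W_{C,I}\|_4^2\le2Q_j$. For every $x$, we have $\|F(x)-nx/U_0\|_4\le s$.

*Proof.* If a uniform sign $\xi$ is independent of $(X,Y)$, expanding the fourth power and applying Cauchy–Schwarz gives Bonami's inequality [8]:

$$\|X+\xi Y\|_4^2\le\|X\|_4^2+3\|Y\|_4^2.\tag{5}$$

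Fix $x$. For a set $A$ of devices, put $W_A^{<j}=\sum_{v\in A}n_vf_v^{<j}(x)$. Let $d_j(u,v)$ count the active levels below $j$ at which $u$ and $v$ lie in a common set. We claim that

$$\|W_A^{<j}\|_4^2\le\sum_{u,v\in A}n_un_v\,4^{d_j(u,v)}.\tag{6}$$

Equality holds at the first active level. If $i$ is the active level preceding $j$, then

$$W_A^{<j}=W_A^{<i}+\chi_{I_i(x)}(x)\sum_{C\in\mathcal C_i}\xi_{C,I_i(x)}W_{A\cap C}^{<i}.$$

Apply (5) to each sign and use induction. The bound is multiplied by $1+3$ on exactly those pairs that share a set at level $i$. This proves (6).

Now sum (6) over $A\in\mathcal C_j$. Pairs with $d_j=0$ contribute at most $Q_j$. If the first common level of a pair is $j-3\nu$, then $d_j\le\nu$. Such pairs have total weight at most $Q_{j-3\nu}\le8^{-\nu}Q_j$, because $j$ is dominant. The sum is therefore at most $Q_j(1+\sum_{\nu\ge1}2^{-\nu})=2Q_j$.

For the second claim, introduce the levels in increasing order. By (F1),

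$$F(x)-\frac{nx}{U_0}=\sum_j\sum_{C\in\mathcal C_j}\xi_{C,I_j(x)}\,W_{C,I_j(x)}\cdot\frac1{U_0}\sum_{y\le x}\chi_{I_j(x)}(y).$$

The last factor is at most $1/(4m_j)$ in absolute value. Applying (5) term by term bounds the squared norm by $3\sum_j2Q_j/(16m_j^2)\le s^2$. □

### B. What the Broker Can Learn

Fix an active level $j$. Let $Z_j$ consist of all protocol randomness, all $\tau_v$, and the signs of all other levels. Let $\Pi_j$ consist of the records of the links in $\bigcup_{C\in\mathcal C_j}\partial C^+$. Write $\xi_C=(\xi_{C,I})_I$ and

$$\mu_{C,I}=\mathbf E[\xi_{C,I}\mid Z_j,\Pi_j].$$

*Lemma 4.4:* The broker's view is determined by $(Z_j,\Pi_j)$. Given $(Z_j,\Pi_j)$, the vectors $\xi_C$ for $C\in\mathcal C_j$ are independent. Moreover,

$$\sum_I\mathbf E\,\mu_{C,I}^2\le2r\,t(\partial C^+).$$

*Proof.* Fix $Z_j$. The inputs in $C^+$ now depend only on $\xi_C$, and the inputs outside all the sets $C^+$ are fixed. The outside nodes, which include the broker, can be simulated from $\Pi_j$.

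For a possible value $\pi$ of $\Pi_j$, let $A_C(\pi)$ be the set of values of $\xi_C$ for which $C^+$, when fed the incoming messages in $\pi$, produces the outgoing messages in $\pi$. By induction on the rounds, $\Pi_j=\pi$ holds exactly when $\xi_C\in A_C(\pi)$ for every $C$. The vectors $\xi_C$ are therefore conditionally independent and uniform on these sets.

The set $A_C(\pi)$ depends only on $Z_j$ and the records on $\partial C^+$. So the conditional entropy of $\xi_C$ given $(Z_j,\Pi_j)$ equals its conditional entropy given $Z_j$ and those records. Their entropy is at most their expected code length $r\,t(\partial C^+)$. Hence the conditional entropy of $\xi_C$ is at least $m_j-r\,t(\partial C^+)$.

A sign with mean $\mu$ has entropy at most $1-\mu^2/2$, by Pinsker's inequality. Subadditivity of entropy completes the proof. □

For functions on $[U_0]$, use the inner product $\langle\phi,\phi'\rangle=U_0^{-1}\sum_x\phi(x)\phi'(x)$ and its norm $\|\cdot\|$.

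*Lemma 4.5:* Under (3), every function $\hat F$ computed from the broker's view satisfies $\mathbf E\|F-\hat F\|^2\ge s^2/1024$.

*Proof.* For a level-$j$ cell $I$, let $\psi_I$ equal $\sqrt{m_j}$ on its first half, $-\sqrt{m_j}$ on its second half, and zero elsewhere. These Haar functions are orthonormal across all cells and levels. By Bessel's inequality,

$$\|F-\hat F\|^2\ge\sum_j\sum_I\langle F-\hat F,\psi_I\rangle^2.\tag{7}$$

Given $Z_j$, the function $F$ is affine in the level-$j$ signs. The coefficient of $\xi_{C,I}$ is

$$B_{C,I}(x)=\frac1{U_0}\sum_{v\in C}n_v\sum_{y\le x}\chi_I(y)f_v^{\ne j}(y).$$

By (F2), this function vanishes outside $I$. It is monotone on each eighth of $I$. At the ends of the eight eighths, its values are

$$\frac{W_{C,I}}{8m_j}\cdot(1,\,2,\,1,\,0,\,-1,\,-2,\,-1,\,0).$$

It therefore never has the opposite sign to $\psi_I$, and its absolute value is at least $W_{C,I}/(8m_j)$ on half of $I$. Hence

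$$\langle B_{C,I},\psi_I\rangle\ge\frac{W_{C,I}}{16m_j^{3/2}} .$$

By Lemma 4.4, $\hat F$ is fixed given $(Z_j,\Pi_j)$, and the signs $\xi_{C,I}$ for different $C$ are conditionally independent. Consequently,

$$\mathbf E\langle F-\hat F,\psi_I\rangle^2\ge\mathbf E\,\mathbf{Var}[\langle F,\psi_I\rangle\mid Z_j,\Pi_j]\ge\sum_{C\in\mathcal C_j}\frac{\mathbf E[W_{C,I}^2(1-\mu_{C,I}^2)]}{256\,m_j^3}.\tag{8}$$

Independently of everything else, choose $(j,C,I)$ with probability $n(C)^2/(m_j^3s^2)$. These probabilities sum to one by (4). Put $Y=W_{C,I}/n(C)$ and $\mu=\mu_{C,I}$. Then $\mathbf EY=1$, and Lemma 4.3 gives $\mathbf EY^2\le2$. Lemma 4.4, (3) and (4) give

$$\mathbf E\mu^2\le\frac{2rS^2}{K^3s^2}\le\frac{12r}K\le\frac3{32}.$$

Since $|\mu|\le1$, Cauchy–Schwarz yields

$$\mathbf E[Y(1-\mu^2)]\ge1-\sqrt{\mathbf EY^2\cdot\mathbf E\mu^2}\ge\tfrac12 .$$

Therefore $\mathbf E[Y^2(1-\mu^2)]\ge\mathbf E[Y^2(1-\mu^2)^2]\ge\frac14$. By (7) and (8),

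$$\mathbf E\|F-\hat F\|^2\ge\frac{s^2}{256}\,\mathbf E[Y^2(1-\mu^2)]\ge\frac{s^2}{1024}.$$

This proves the lemma. □

### C. From Mean Square Error to Confidence

A large mean square error could come from rare failures. The fourth moment in Lemma 4.3 rules this out.

*Proof of Theorem 4.2.* Let $x$ be uniform in $[U_0]$, and put $X=F(x)-nx/U_0$. Let $\mathrm{clip}$ denote projection onto $[-128s,128s]$. From the answers of the repeated protocol, define

$$\hat F(x)=\frac{nx}{U_0}+\mathrm{clip}\Big(\hat\gamma(1,x)-\frac{nx}{U_0}\Big).$$

Let $\Delta=\alpha n+\sqrt{k/p}$, and let $\mathcal B$ be the event $|\hat\gamma(1,x)-F(x)|>\Delta$. Accuracy and Chebyshev's inequality give $\Pr[\mathcal B]\le2p=2^{-30}$.

Clipping is a contraction, and $|X-\mathrm{clip}(X)|\le X^2/(128s)$. Hence

$$|\hat F(x)-F(x)|\le\Delta+256s\,\mathbf 1_{\mathcal B}+\frac{X^2}{128s}.$$

Take root mean squares. Lemmas 4.3 and 4.5 give

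$$\frac s{32}\le\Delta+\frac s{128}+\frac s{128}.$$

Thus $\alpha n\ge s/64-\sqrt{k/p}$, and (4) completes the proof. □

## V. Total Cost and Privacy

### A. Total Communication of a Tree

Suppose each unit of traffic on link $e$ costs $\ell_e\ge1$, and write $\ell(E)=\sum_e\ell_e$. The *cost* of a protocol is its largest expected total cost over all datasets. The protocol may distribute its traffic differently on different inputs.

Group the devices with $n(T_v)\ge1$ by their *rank* $\lfloor\log n(T_v)\rfloor$. A device has at most one child of its own rank. Each group therefore splits into maximal paths, which we call *segments*. Different segments of the same rank have disjoint subtrees.

For a segment $P$, let $\ell_P$ be the total cost of its devices' parent links, and let $M_P$ be the load of its lowest subtree. All its subtrees have load in $[M_P,2M_P)$. Define

$$\Gamma=\Big(\sum_P(\ell_PM_P/n)^{2/3}\Big)^{3/2}.$$

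*Theorem 5.1:* Fix $\delta\in(1/2,1)$. On every tree, $(\alpha,\delta)$-accuracy is achievable at cost $O(\ell(E)+\Gamma/\alpha)$ in words. If $\alpha n\ge\sqrt k$ and $U\ge c_3\Gamma/\alpha$, every $(\alpha,\delta)$-accurate protocol has cost $\Omega(\Gamma/\alpha)-\ell(E)$ in bits.

*Proof.* For a constant $\theta>0$, put $\lambda=(\theta\alpha)^3n^2/\Gamma$ and $x_P=(M_P^2/(\lambda\ell_P))^{1/3}$. Direct substitution gives

$$\frac{M_P^2}{x_P^2}=\lambda\ell_Px_P,\qquad\sum_P\frac{M_P^2}{x_P^2}=(\theta\alpha n)^2,\qquad\sum_P\ell_Px_P=\frac\Gamma{\theta\alpha}.\tag{9}$$

**Part 1: Upper bound.** Give the links of $P$ the budget $\lceil x_P\rceil$, and give all remaining links budget one. Every member of $\mathcal T_j$ with positive load is the top subtree of a segment with $x_P\le2^j$. Hence

$$\sigma_T^2\le\frac{16}3\sum_P\frac{M_P^2}{x_P^2}.$$

Take $\theta$ small, and apply Theorem 3.2 and (9).

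**Part 2: Lower bound.** Let $\theta\ge1$ be large. We may assume $\Gamma/(\theta\alpha)>2\ell(E)$, since otherwise the claim is trivial. By (9), the segments with $x_P\ge1$ then satisfy $\sum M_P^2/x_P^2\ge(\theta\alpha n)^2/2$.

Give each such segment the level $j=\lfloor\log x_P\rfloor$. Select it if it is not inside the top subtree of another segment of the same level. Let $\mathcal C_j$ consist of the lowest subtrees of the selected segments of level $j$. Note that $2^j\le\Gamma/\alpha$, so the domain is large enough for Theorem 4.2.

Inside the top subtree of a selected segment $P$, the segments of rank $i$ have $\sum M_{P'}^2\le2^{i+1}\cdot2M_P$. Summing over ranks gives at most $8M_P^2$. Therefore $S^2\ge(\theta\alpha n)^2/16$.

Consider a protocol of cost $\kappa\le\Gamma/(128\theta\alpha)$ under the distribution of Theorem 4.2. For each selected $P$, let $C^+$ be the subtree below the link of $P$ with the least expected traffic, and call this traffic $t_P$. This is an enlargement, and $\sum\ell_Pt_P\le\kappa$. The left side of (3) is at most

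$$8\sum_P\frac{M_P^2t_P}{x_P^3}=8\lambda\sum_P\ell_Pt_P\le8\lambda\kappa\le\frac{(\theta\alpha n)^2}{16}\le S^2 .$$

Theorem 4.2 now gives $\alpha n\ge c_1\theta\alpha n/4-c_2\alpha n$. This is false for large $\theta$, so the cost must exceed $\Gamma/(128\theta\alpha)$. □

### B. Typical Deployments

With equal loads and unit link costs, the definition of $\Gamma$ gives the following orders.

| Routing tree | $\Gamma$ | $\sqrt{kh}$, as in [3] |
|---|---|---|
| Star | $\sqrt k$ | $\sqrt k$ |
| Complete binary tree | $\sqrt k$ | $\sqrt{k\log k}$ |
| $k/h$ paths of length $h$ | $\sqrt{kh}$ | $\sqrt{kh}$ |
| Path | $k$ | $k$ |

For unit link costs and arbitrary loads, $\Gamma=O(\sqrt{kh})$ always holds. To see this, let $y=2^i/n$. There are at most $1/y$ segments of rank $i$, and their total length is at most $\min\{k,h/y\}$. By concavity, they contribute $O(\min\{(k^2y)^{1/3},(h^2/y)^{1/3}\})$ to $\Gamma^{2/3}$. These terms sum to $O((kh)^{1/3})$.

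The gain is larger when the routing can be chosen. Consider a $2^J\times2^J$ grid with arbitrary loads and $k\approx4^J$. Organize it as a quadtree in which a link at height $i$ is simulated by $O(2^i)$ hops. There are $4^{J-i}$ such links, so $\ell(E)=O(k)$. Subadditivity and concavity of $y^{2/3}$ give

$$\Gamma^{2/3}=O\Big(\sum_{i=0}^J(4^{J-i})^{1/3}(2^i)^{2/3}\Big)=O(k^{1/3}\log k).$$

Hence $O(k+\sqrt k\log^{3/2}k/\alpha)$ words suffice on the grid. Every spanning tree of the grid has $h=\Omega(\sqrt k)$, so the bound of [3] is no better than $k^{3/4}/\alpha$. For $\alpha\le k^{-1/2}$, collection over a planar grid thus costs within $O(\log^{3/2}k)$ of the flat-model bound.

### C. A Differentially Private Answer

The market of [1] perturbs an answer before selling it. The next theorem does the same on a tree. It protects one released answer, whose range may be chosen after the collection. It makes no claim about repeated answers from the same summary.

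*Theorem 5.2:* Let $0<\epsilon\le1$ and $q=\lceil11/\epsilon\rceil$. Suppose every nonempty device of a tree has at least $q$ readings. With at most $b_e$ entries on each link $e$, the broker can release one $\epsilon$-differentially private range count whose error is $O\big((\sigma_T+\sqrt{n/\epsilon})\ln\frac2{1-\delta}\big)$ with probability at least $\delta$.

*Proof.* Each device splits its readings, by storage position, into blocks of size between $q$ and $2q-1$. It replaces each block by one uniformly chosen reading whose weight is the block size. The network then runs the Compaction Protocol. The proof of Theorem 3.2 does not use unit initial weights, so it still applies.

Let $Y$ be the weighted count of the chosen readings in the range, and let $Y+X$ be the broker's estimate. By (2), there is $\beta=O(\sigma_T+q)$ with $\beta\ge2q$ such that $\mathbf Ee^{|X|/\beta}\le2$ for every choice of readings. The broker releases $Y+X+\mathrm{Lap}(\beta)$. Accuracy follows from (2), the Laplace tail, and Hoeffding's inequality for $Y$.

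Given the chosen readings, the output density is within a factor two of the density of $Y+\mathrm{Lap}(\beta)$. The lower estimate uses $\mathbf Ee^{-|X|/\beta}\ge1/\mathbf Ee^{|X|/\beta}$. Changing one chosen reading moves $Y$ by at most $\beta$, so it changes the output density by a factor of at most $4e$.

For neighboring datasets, condition on the choices in all unchanged blocks. The output density is then an average of at least $q$ terms. Only one term differs between the two datasets, and it is at most $4e$ times every term of the other average. The ratio of the averages is at most $1+4e/q\le e^\epsilon$. □

When $n\ge1/(\epsilon\alpha^2)$, the additional term is $O(\alpha n)$. The upper bound of Theorem 5.1 then holds for a private answer as well.

## VI. Literature Review

**Order Statistics in Sensor Networks.** Greenwald and Khanna [9] and Shrivastava *et al.* [10] gave deterministic summaries with $1/\alpha$ times logarithmic factors words per node. The closest earlier work is that of Huang *et al.* [3], who used samples with local ranks to obtain $O(\sqrt k/\alpha)$ words in the flat model and $O(\sqrt{kh}/\alpha)$ on trees. The estimator in [1] is of the same kind.

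Randomized compaction comes from mergeable summaries [11]. Letting class capacities decrease geometrically, with a sampler for the lightest entries, is due to Karnin, Lang and Liberty [12]. Section III-A adapts these ideas to a different budget on every link, and its potential argument matches the error to (1). Section III-B combines Räcke's trees [6] with threshold sampling [13], [14] and the standard dyadic decomposition.

**Communication Lower Bounds.** Woodruff and Zhang [2] proved that $\Omega(\min\{\sqrt k/\alpha,1/\alpha^2\})$ bits are needed for approximate quantiles in the flat model. Huang and Yi [15] related that model to discrepancy for general range spaces. Chattopadhyay, Radhakrishnan and Rudra [16] derived topology-dependent bounds for exact problems by summing over cuts. Yang, Grover and Kar [17] proved that distortion accumulates when sums of Gaussian sources are computed toward the root of a tree.

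The rectangle and entropy arguments of Lemma 4.4 are standard [18], and wavelet perturbations are a standard tool in distributed estimation [19]. To our knowledge, what is new here is formula (1), together with the multiplicative input that makes all its scales hard at once for interactive protocols on any graph.

**Private Approximation.** Theorem 5.2 combines amplification by sampling [20], as used in [1], with Tětek's observation [21] that noise can mask the concentrated error of a randomized approximation.

## VII. Conclusion

This paper relates the accuracy of range counting in a multi-hop network to the cut formula (1). For large enough domains and errors above order $\sqrt k$, the formula is tight on every tree up to constants and the word length. On every graph it is tight up to a further polylogarithmic factor. It determines the total cost of each routing tree in the same sense, and it gives a polynomial saving on planar grids at small error. The word-length gap, the extra factor on general graphs, and the sharp dependence on the confidence remain open.

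## References

[1] Z. Cai and Z. He, "Trading private range counting over big IoT data," in *ICDCS*, 2019.

[2] D. P. Woodruff and Q. Zhang, "Tight bounds for distributed functional monitoring," in *STOC*, 2012.

[3] Z. Huang, L. Wang, K. Yi, and Y. Liu, "Sampling based algorithms for quantile computation in sensor networks," in *SIGMOD*, 2011.

[4] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating noise to sensitivity in private data analysis," in *TCC*, 2006.

[5] D. A. Freedman, "On tail probabilities for martingales," *Annals of Probability*, vol. 3, 1975.

[6] H. Räcke, "Optimal hierarchical decompositions for congestion minimization in networks," in *STOC*, 2008.

[7] D. P. Williamson and D. B. Shmoys, *The Design of Approximation Algorithms*. Cambridge University Press, 2011.

[8] A. Bonami, "Étude des coefficients de Fourier des fonctions de $L^p(G)$," *Annales de l'Institut Fourier*, vol. 20, 1970.

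[9] M. B. Greenwald and S. Khanna, "Power-conserving computation of order-statistics over sensor networks," in *PODS*, 2004.

[10] N. Shrivastava, C. Buragohain, D. Agrawal, and S. Suri, "Medians and beyond: New aggregation techniques for sensor networks," in *SenSys*, 2004.

[11] P. K. Agarwal, G. Cormode, Z. Huang, J. M. Phillips, Z. Wei, and K. Yi, "Mergeable summaries," in *PODS*, 2012.

[12] Z. Karnin, K. Lang, and E. Liberty, "Optimal quantile approximation in streams," in *FOCS*, 2016.

[13] N. Duffield, C. Lund, and M. Thorup, "Learn more, sample less: Control of volume and variance in network measurement," *IEEE Transactions on Information Theory*, vol. 51, 2005.

[14] Z. Huang, K. Yi, Y. Liu, and G. Chen, "Optimal sampling algorithms for frequency estimation in distributed data," in *INFOCOM*, 2011.

[15] Z. Huang and K. Yi, "The communication complexity of distributed ε-approximations," in *FOCS*, 2014.

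[16] A. Chattopadhyay, J. Radhakrishnan, and A. Rudra, "Topology matters in communication," in *FOCS*, 2014.

[17] Y. Yang, P. Grover, and S. Kar, "Rate distortion for lossy in-network linear function computation and consensus: Distortion accumulation and sequential reverse water-filling," *IEEE Transactions on Information Theory*, vol. 63, 2017.

[18] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar, "An information statistics approach to data stream and communication complexity," *Journal of Computer and System Sciences*, vol. 68, 2004.

[19] Y. Zhu and J. Lafferty, "Distributed nonparametric regression under communication constraints," in *ICML*, 2018.

[20] S. P. Kasiviswanathan, H. K. Lee, K. Nissim, S. Raskhodnikova, and A. Smith, "What can we learn privately?" *SIAM Journal on Computing*, vol. 40, 2011.

[21] J. Tětek, "Additive noise mechanisms for making randomized approximation algorithms differentially private," in *APPROX/RANDOM*, 2024.
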